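# Combining linear models for all test distributions at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which linear model predicts best depends on the test inputs, and criteria such as XAIC therefore ask for these inputs or their distribution. We show that it can be enough to know which inputs are *possible*. For any list of $M$ Gaussian linear models, nested or not, any training design, and any set of $N$ possible test inputs, we construct one selection rule that is within a factor $O(\log MN)$ of the minimax risk *for every test distribution on that set simultaneously*. A similar result holds for polynomial regression, with arbitrary extrapolation. A combination of the fits satisfies an oracle inequality for all these distributions even if no model is correct. No criterion based on maximized likelihoods matches the selection rule, whatever its penalty. For unrestricted test inputs, we determine the cost of seeing only the input to be predicted. Up to logarithms, it is constant for nested models, of worst-case order $k^{1/3}$ for a bounded number of models with $k$ parameters, and of order $k^{1/2}$ for some longer lists.

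## 1 INTRODUCTION

Suppose that several linear models have been fitted to the same training data, and that we must select or combine them in order to predict at new inputs. The variance of each fit depends on where those inputs lie. Van Ommen (2014) observed that AIC ignores this, and proposed two corrections. XAIC uses the test inputs or their distribution. Its *focused* version FAIC uses only the input about to be predicted, and may choose a different model each time. Both come from unbiased estimates of the extra-sample error. Unbiasedness says little about the model that is eventually selected, so the underlying question remains: how much must we know about the test inputs to combine the models nearly as well as possible?

In this paper, we compare each method with the minimax risk of a statistician who knows the test distribution exactly. We call the worst-case ratio the *price* of the method. Our main result is that a logarithmic price can be achieved without the test distribution, without a sample from it, and without focus, whenever the input space is finite or is a low-dimensional space with polynomial regressors. We assume nothing about the angles between the models, and the test distribution need not have a density with respect to the training distribution.

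### 1.1 DEGREES OF KNOWLEDGE

The table gives the worst-case prices that we establish for models of dimension at most $k$. It omits logarithmic factors in $k$ and the number of models.

| Possible test inputs | Method | Lists of models | Price |
|---|---|---|---|
| $N$ given points | nonfocused | all | $\min(\log N,\sqrt k)$ |
| unrestricted | focused | nested | $1$ |
| unrestricted | focused | of bounded length | $k^{1/3}$ |
| unrestricted | focused | all | $\sqrt k$ |

So knowledge of the test distribution is worth a polynomial factor only if the input space is very large. In that case focus replaces this knowledge completely, partly, or hardly at all, depending on the list.

### 1.2 POINTWISE AND SIMULTANEOUS OPTIMALITY

For one *given* test distribution, near-minimax methods follow from the work of Juditsky and Nemirovski (2021) on unions of convex sets. The case of one test input goes back to Lepski (1990) and Cai and Low (2004). One might hope to handle all test distributions by predicting optimally at each input and integrating. This works for nested models. For non-nested models, the integral of the pointwise minimax risks can be of order $k$ times the minimax risk (Section 2.3). A simultaneously optimal method must therefore pool evidence across inputs without knowing how they will be weighted. To our knowledge, no earlier method does this for general lists of models.

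### 1.3 CONTENTS

Section 2 constructs the selection and combination rules. Section 3 shows that the logarithm of the number of inputs is necessary, and that penalized likelihood does not suffice. Section 4 treats focused selection. Section 5 discusses related work, and Section 6 concludes. The proofs follow in the supplementary material.

## 2 PREDICTING WITHOUT THE TEST DISTRIBUTION

### 2.1 PRELIMINARIES

We observe $Y\sim\mathcal N(X\mu,\sigma^2I_n)$ with $\sigma$ known. The $n\times p$ design matrix $X$ has full column rank and is otherwise arbitrary. Each model restricts $\mu$ to a linear subspace. Put $Z=(X^\top X)^{-1/2}X^\top Y/\sigma$, and replace each test design vector $x$ by $\sqrt n(X^\top X)^{-1/2}x$. Then
$$Z=\theta+\xi,\qquad \xi\sim\mathcal N(0,I_p),$$
and the quantity to be predicted at $x$ is $x\cdot\theta$.

The models become subspaces $V_1,\dots,V_M$, with $M\ge2$, listed in any order of preference. Model $i$ has dimension $k_i\le k$, where $k=\max_ik_i\ge1$. It has orthogonal projection $P_i$ and least squares fit $P_iZ$. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants.

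For a test distribution $Q$ with finite second moments, the *risk* of a predictor $\hat y$ is
$$\mathrm E\int(\hat y(x)-x\cdot\theta)^2\,dQ(x).$$
Up to an additive constant, this is the extra-sample error estimated by XAIC. Let $\|h\|_Q^2=\int(x\cdot h)^2dQ$ and $\kappa_i(x)=|P_ix|^2$, and define
$$\kappa_i(Q)=\int\kappa_i(x)\,dQ,\qquad \bar\kappa_m(Q)=\max_{i\le m}\kappa_i(Q),$$
$$\omega_m(Q)=\max\{\|h\|_Q^2:\ h\in V_i+V_j,\ |h|\le1,\ i,j\le m\}.$$
The term $\kappa_i(Q)$ is the variance of fit $i$, and XAIC minimizes $|(I-P_i)Z|^2+k_i+\kappa_i(Q)$. The term $\omega_m(Q)$ measures how much a difference between two models can be magnified in passing from the training inputs to the test inputs.

Let $R_m(Q)$ be the minimax risk over $\theta\in V_1\cup\dots\cup V_m$. The infimum is over all predictors, which may be randomized, nonlinear in $x$, and dependent on $Q$. Fix $0<\varepsilon\le1$ and write $L=\log(2M/\varepsilon)$. The *price* of a method on a family $\mathcal Q$ of test distributions is the least $\rho$ such that
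$$\text{risk}\le\rho\,\{R_m(Q)+\varepsilon R_M(Q)\}\qquad\text{for all }Q\in\mathcal Q,\ m\le M,\ \theta\in V_m.\tag{1}$$
The method may know $\mathcal Q$, but not $Q$ or $m$. Some remainder term is unavoidable: if $V_1=\{0\}$, then $\varepsilon=0$ would force us always to predict zero. The remainder is cheap, because $\varepsilon$ enters our prices only through $L$.

### 2.2 COMPARING TWO MODELS

For $h\in V_i+V_j$, define
$$\|h\|_{ij}=\sup_{Q\in\mathcal Q}\frac{\|h\|_Q}{\sqrt{\kappa_i(Q)+\kappa_j(Q)}},\qquad W=\max\Big\{1,\ \max_{i\ne j}\mathrm E\|(P_j-P_i)\xi\|_{ij}\Big\},$$
with $0/0=0$. We call $W$ the *width* of $\mathcal Q$. The closed convex set
$$K_{ij}=\{h\in V_i+V_j:\|h\|_{ij}\le3W\}$$
is the *band* of the pair.

A difference between two fits can be harmless for all $Q\in\mathcal Q$ in two ways. If it lies in the band, its cost is controlled by $\bar\kappa$. If it has small Euclidean length, its cost is controlled by $\omega$. We subtract as much as the band allows, and test the models in the direction of what remains.

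Draw an independent $\zeta\sim\mathcal N(0,I_p)$. Then $Z'=Z+\zeta$ and $Z''=Z-\zeta$ are independent, each with law $\mathcal N(\theta,2I_p)$. Write
$$(P_j-P_i)Z'=b_{ij}+h_{ij},\tag{2}$$
where $b_{ij}$ is the point of $K_{ij}$ nearest to the left side in Euclidean distance. Set $b_{ii}=h_{ii}=0$. The evidence against model $i$ supplied by model $j$ is
$$T_{ij}=\frac{h_{ij}}{|h_{ij}|}\cdot(I-P_i)Z'',$$
with $T_{ij}=0$ if $h_{ij}=0$. If $\mathcal Q$ consists of all distributions on $N$ points, then (2) is a quadratic program with $2N$ linear constraints.

### 2.3 MAIN RESULTS

Let $t_j=2\sqrt{\log(2j^2/\varepsilon^2)}$. Our selection rule takes the first index $\hat\imath$ that minimizes
$$S_i=\max_{j\ne i}\,(T_{ij}-t_{\max(i,j)})_+ .$$

**Theorem 1.** *For every $Q\in\mathcal Q$, every $m$ and every $\theta\in V_m$,*
$$\mathrm E\|P_{\hat\imath}Z-\theta\|_Q^2\le C\{\Omega_m(Q)+\varepsilon\,\Omega_M(Q)\},$$
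*where $\Omega_l(Q)=W^2\bar\kappa_l(Q)+\omega_l(Q)\log(2l/\varepsilon)$.*

The theorem is useful because very large families have small width.

**Proposition 2.** *Always $W^2\le2k$. Moreover:*

*(a) If $\mathcal Q$ consists of all mixtures of $N$ given distributions, for example all distributions on $N$ points, then $W^2\le C\log 2N$.*

*(b) If the regressors are polynomials of degree at most $D\ge1$ in an input $z\in\mathbf R^q$, and $\mathcal Q$ allows every distribution of $z$ for which they are square integrable, then $W^2\le Cq\log 2D$.*

**Corollary 3.** *For every $Q$ and $m$,*
$$\max\{\bar\kappa_m(Q),\ \omega_m(Q)/8\}\le R_m(Q)\le C\{\bar\kappa_m(Q)+\omega_m(Q)\log2m\}.\tag{3}$$
*Hence the selection rule has price at most $C(W^2+L)$. This is at most $C\log(2MN/\varepsilon)$ in case (a), and $C(q\log2D+L)$ in case (b).*

To see why a pointwise argument cannot give this result, take orthonormal vectors $v_r,w_r$ for $r\le k$. Let $V_1$ be spanned by the $v_r$, and $V_2$ by the vectors $\sqrt{1-1/k}\,v_r+w_r/\sqrt k$. Let $Q$ be uniform on the points $\sqrt k\,w_r$. Then $\bar\kappa_2(Q)=\omega_2(Q)=1$, so $R_2(Q)\le C$. Yet the minimax risk at each of these points separately is at least $k/8$.

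### 2.4 WHEN NO MODEL IS CORRECT

Under misspecification, the best trade-off between bias and variance changes with $Q$. We can nevertheless serve all test distributions with one predictor if we combine the fits. Put
$$T_i=\max_{j\ne i}(T_{ij})_+,\qquad t=\sqrt{\log eM},\qquad J=\lceil\log_2 2k\rceil .$$
For $0\le l\le J$, let $a_l=2^l(t+\min_iT_i)$, and let $i_l$ be the first index with $T_i\le a_l$. Thus $i_0\ge\dots\ge i_J$. Define
$$\hat\theta=P_{i_J}Z'+\sum_{l=0}^{J-1}h_{i_{l+1}i_l}.$$
This starts from the most preferred of these models. From each subsequent one, it adds only the part of the change that falls outside the band.

**Theorem 4.** *Let $\theta\in\mathbf R^p$ be arbitrary, and put $\delta_m=|\theta-P_m\theta|$. For every $Q\in\mathcal Q$ and every $m$,*
$$\mathrm E\|\hat\theta-P_m\theta\|_Q^2\le C\big\{W^2\log^2(2k)\,\bar\kappa_m(Q)+\omega_M(Q)(\delta_m^2+\log2M)\big\}.$$

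The theorem uses only $Z\sim\mathcal N(\theta,I_p)$, which holds for any regression function. By the triangle inequality, the risk of $\hat\theta$ is at most twice the displayed bound plus twice the squared bias of fit $m$ under $Q$. We may then minimize over $m$, separately for each $Q$.

For example, take nested trigonometric models on $n$ equispaced points, with the truth in the largest model. If $Q$ has density at most $B$ with respect to the uniform distribution, then $\bar\kappa_m=k_m$ and $\omega_M\le B$. Proposition 2(b) applies with $q=2$, so the risk is at most
$$C\min_m\{B\delta_m^2+k_m\log^3n\}+CB\log n .$$
The best $m$ depends on $B$, but $\hat\theta$ does not.

In Theorems 1 and 4, averaging the predictor over $\zeta$ removes the randomization without increasing any risk. For Theorem 1 this gives model averaging weights that depend on neither $Q$ nor $x$.

## 3 LIMITS OF NONFOCUSED METHODS

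From here on we assume $\varepsilon\le1/k$. A method is *nonfocused* if it predicts $x\cdot\hat\theta$ for some $\hat\theta$ that depends on neither $x$ nor $Q$. Both rules above are nonfocused.

**Proposition 5.** *Let $V_1=\{0\}$ and $V_2=\mathbf R^k$.*

*(a) For every $N\ge k$ there is a set of at most $2N$ test inputs such that, on the distributions on this set, every nonfocused method has price at least $c\min(\log N,\sqrt k)$.*

*(b) Suppose that a method combines the least squares fits with weights that depend on $Y$ only through the residual sums of squares. Then its price is at least $c\sqrt k$, even if $\mathcal Q$ consists of a point mass at one known $x\ne0$.*

For $\varepsilon=1/k$ and $\log k\le\log N\le\sqrt k$, part (a) matches Corollary 3 up to a constant. Part (b) covers AIC, BIC, XAIC, FAIC and their weighted versions, in a case where Theorem 1 gives price $CL$. No change of penalty can close this gap. A residual sum of squares pools $k$ directions, and so hides an error concentrated in the direction that matters.

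## 4 FOCUSED MODEL SELECTION

We now let $\mathcal Q$ contain all distributions with finite second moments. A *focused* method sees the input $x$ to be predicted, but not $Q$. Our lower bounds allow its prediction to be any function of $x$ and the data.

### 4.1 A FOCUSED CRITERION

For $i<j$, let $(u_r)$ be an orthonormal eigenbasis of $P_jP_iP_j$ on $V_j$. Write
$$u_r=c_rv_r+s_rw_r,\qquad v_r\in V_i,\quad w_r\perp V_i,\quad c_r,s_r\ge0,$$
with unit vectors $v_r,w_r$, omitting those whose coefficient is zero. The $v_r$ and $w_r$ are together orthonormal, and the $s_r$ are the sines of the principal angles between the models. For $0<\tau\le1$, define
$$s_{ij}(\tau)=\Big(\sum_{r:\,s_r<\tau}s_r^2\Big)^{1/2},\qquad 
\Gamma=\inf_{0<\tau\le1}\Big\{\tau^{-2}+\max_j\sum_{i<j}\lceil s_{ij}(\tau)\rceil\Big\}.$$

The method treats small angles by a test that ignores $x$, and large angles by a test that uses $x$. Choose $\tau$ attaining the infimum within a factor two, and put
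$$A_{ij}=\sum_{0<s_r<\tau}(u_ru_r^\top-v_rv_r^\top),\qquad B_{ij}=P_i+\sum_{s_r\ge\tau}w_rw_r^\top .$$

1. The *shortlist* consists of the models whose score $|(I-P_i)Z|^2+k_i$ is within $36L(1+\sqrt{2k})$ of the smallest score.
2. A shortlisted model $i$ is a *candidate at $x$* if
$$Z^\top A_{ij}Z\le36L(1+\|A_{ij}\|_F)\quad\text{for all }j>i,$$
$$|B_{jl}x\cdot(I-P_i)Z|\le\sqrt{12L}\,|B_{jl}x|\quad\text{for all }j<l .$$
3. Predict with the least squares fit of the candidate $j$ that minimizes
$$\pi_j(x)=\frac4\tau\sqrt{12L\,\kappa_j(x)}+\max_{\text{candidates }i<j}|x\cdot A_{ij}P_jZ|,$$
where an empty maximum is zero. If there is no candidate, use the first shortlisted model.

**Theorem 6.** *This method has price at most $CL\Gamma$. We have $\Gamma\le M+2(M^2k)^{1/3}$ for every list, and $\Gamma=1$ if the projections commute, as they do for nested models. Always selecting the first shortlisted model is a nonfocused method with price at most $CL\sqrt k$.*

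### 4.2 WHAT FOCUS CANNOT DO

For two models, $\Gamma$ is the right quantity for every training design.

**Theorem 7.** *Let $M=2$. Consider any method that sees $n'$ independent draws from $Q$, including the input to be predicted. For every $0<\tau\le1$, its price is at least*
$$c\min\{1/(n'\tau^2),\ s_{12}(\tau)\}.$$
*In particular, the best price of a focused method lies between $c\Gamma$ and $CL\Gamma$. For every $k$ and $n'$, there are two $k$-dimensional models for which the price is at least $c(k/n')^{1/3}$.*

In the worst case for focus, one model uses $k$ variables and the other uses $k$ proxies for them. Each proxy has training correlation $1-\Theta(k^{-1/3})$ with its variable, and these correlations break down at test time.

The dependence on $M$ in Theorem 6 cannot be made polylogarithmic. For longer lists, focus loses its advantage.

**Theorem 8.** *For $k=2^b$ with $b\ge1$, there is a list of at most $k^{2b}$ models of dimension $k$ for which every focused method has price at least $c\sqrt k/\log^2k$.*

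## 5 DISCUSSION

### 5.1 RELATION TO ADAPTIVE ESTIMATION

Selecting the first model that survives pairwise comparisons is Lepski's (1990) idea, and for nested models Theorem 6 is essentially his result. Juditsky and Nemirovski (2021) reduce estimation over a union of convex sets, in a given seminorm, to pairwise problems. Inequality (3) is an explicit form of this principle for subspaces. Goldenshluger (2009) also aggregates estimators by testing linear functionals adapted to a given loss. In these methods the loss determines the tests. The new point in Theorems 1 and 4 is that one direction per pair serves all losses in $\mathcal Q$.

Several ingredients are classical. Correlating one model's residuals with a difference of fits is the $J$-test of Davidson and MacKinnon (1981), and (2) applies a form of soft thresholding to that difference. Splitting Gaussian data by adding noise is standard in aggregation (Nemirovski, 2000). The telescoping in Theorem 4 follows the fundamental lemma of real interpolation (Bergh and Löfström, 1976). Proposition 5 rests on the chi-square detection boundary (Ingster and Suslina, 2003). Theorem 8 uses the Grassmann graph, whose local consistency properties are familiar from Khot, Minzer and Safra (2017).

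### 5.2 RELATION TO COVARIATE SHIFT

Model selection and averaging under covariate shift commonly use a density ratio (Shimodaira, 2000; Zhang, Xie and Zhang, 2026). The near-minimax estimators of Lei, Hu and Lee (2021) use the test covariance. The rules of Section 2 use neither.

Focused selection was introduced by Claeskens and Hjort (2003). Tripuraneni and Mackey (2020) showed that knowing one test input allows improvements over ridge regression and the Lasso. Their lower bounds concern those two estimators. Theorems 7 and 8 apply to all focused methods, and measure how much less one test input is worth than the test distribution.

## 6 CONCLUSIONS AND FUTURE WORK

For any finite list of Gaussian linear models, knowing the set of possible test inputs is, up to a logarithm, as good as knowing their distribution. On unrestricted input spaces this fails, and the benefit of focus depends on the angles between the models and on the length of the list.

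We have assumed Gaussian noise of known variance, and have neither tuned the constants nor tested the methods experimentally. The rules compare all pairs of models, which is too expensive for large subset selection problems. It also remains open how the price of focus grows from $k^{1/3}$ to $k^{1/2}$ with the length of the list, and whether the factor $\log^2(2k)$ in Theorem 4 is needed.

## SUPPLEMENTARY MATERIAL

We omit the argument $Q$ where it is fixed. We use the following standard facts; see Boucheron, Lugosi and Massart (2013) for the concentration and entropy inequalities.

- **(F1)** A 1-Lipschitz function of $\xi$ exceeds its mean, or its median, by more than $u$ with probability at most $e^{-u^2/2}$. The maximum of $l$ nonnegative variables with tails at most $Ce^{-cu^2}$ has $L^4$ norm $O(\sqrt{\log2l})$.
- **(F2)** If $A$ is symmetric with operator norm at most 1, then $|\xi^\top A\xi-\operatorname{tr}A|\le2\|A\|_F\sqrt u+2u$ with probability at least $1-2e^{-u}$.
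- **(F3)** Total variation satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\sqrt{\chi^2}/2$. If two equally likely hypotheses have targets that differ by $a$, the Bayes squared error is at least $(1-\mathrm{TV})a^2/4$.

The map $\xi\mapsto\|P_i\xi\|_Q$ has mean at most $\sqrt{\kappa_i}$ and Lipschitz constant at most $\sqrt{\omega_i}$. So (F1) gives
$$\Big(\mathrm E\max_{i\le l}\|P_i\xi\|_Q^4\Big)^{1/2}\le C(\bar\kappa_l+\omega_l\log2l).\tag{4}$$

Write $Z'=\theta+\xi'$ and $Z''=\theta+\xi''$. Let $e_{ij}=h_{ij}/|h_{ij}|$, or zero if $h_{ij}=0$, and put $G_{ij}=e_{ij}\cdot(I-P_i)\xi''$. Given $Z'$, the variable $G_{ij}$ is centred normal with variance at most 2.

The following lemma says that if two fits differ by much more than the band allows, then the tests reject at least one of them. Neither model needs to be correct.

**Lemma 9.** *For every $\theta$ there are variables $\Lambda_l\ge0$ with $(\mathrm E\Lambda_l^4)^{1/2}\le C\log2l$ such that, for all distinct $i,j\le l$,*
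$$|G_{ij}|\le\Lambda_l,\qquad T_{ij}\le\delta_i+G_{ij},\qquad |h_{ij}|\le T_{ij}+T_{ji}+\Lambda_l .$$

**Proof.** Let $D_{ij}$ be the Euclidean distance from $(P_j-P_i)\xi'$ to $K_{ij}$. By Markov's inequality, $D_{ij}=0$ with probability at least $1-\sqrt2/3>1/2$. A difference of two orthogonal projections has norm at most 1, so $D_{ij}$ is 1-Lipschitz in $\xi'$. Hence $\Pr(D_{ij}>u)\le e^{-u^2/4}$. Let $\Lambda_l$ be the maximum of $D_{ij}+|G_{ij}|+|G_{ji}|$ over distinct $i,j\le l$, with $\Lambda_1=0$. The moment bound follows from (F1), and the first two inequalities are immediate.

For the third, put $g=(P_j-P_i)Z'$. Since $b_{ij}$ is the projection of $g$ onto a convex set, $h_{ij}\cdot(b-b_{ij})\le0$ for every $b\in K_{ij}$. Therefore
$$e_{ij}\cdot(g-b)\ge|h_{ij}|\qquad\text{for all }b\in K_{ij}.$$
Taking $b$ nearest to $(P_j-P_i)\xi'$ gives $e_{ij}\cdot(P_j-P_i)\theta\ge|h_{ij}|-D_{ij}$. The band is symmetric, so $e_{ji}=-e_{ij}$. It follows that
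$$T_{ij}+T_{ji}=e_{ij}\cdot(P_j-P_i)\theta+G_{ij}+G_{ji}\ge|h_{ij}|-\Lambda_l.\qquad\square$$

By the definitions of $K_{ij}$ and $\omega_l$, we also have, for $i,j\le l$ and $Q\in\mathcal Q$,
$$\|b_{ij}\|_Q\le3W\sqrt{2\bar\kappa_l},\qquad\|h_{ij}\|_Q\le\sqrt{\omega_l}\,|h_{ij}|.\tag{5}$$

**Proof of Theorem 1.** Since $\theta\in V_m$, we have $T_{mj}=G_{mj}$. Thus $S_m\le\Lambda_M$, and
$$\Pr(S_m>0)\le\sum_{j\ne m}e^{-t_{\max(m,j)}^2/4}\le\frac{\varepsilon^2}2\Big(\frac{m-1}{m^2}+\sum_{j>m}\frac1{j^2}\Big)\le\varepsilon^2 .$$
Let $i=\hat\imath$ and $l\ge\max(i,m)$. As $S_i\le S_m$, Lemma 9 gives $|h_{im}|\le2t_l+2S_m+\Lambda_l$. By (2),
$$P_iZ-\theta=P_m\xi'-P_i\zeta-b_{im}-h_{im}.$$
For $l\in\{m,M\}$, define
$$U_l=\|P_m\xi'\|_Q+\max_{j\le l}\|P_j\zeta\|_Q+3W\sqrt{2\bar\kappa_l}+\sqrt{\omega_l}\,(2t_l+3\Lambda_l).$$
By (5), the error $\|P_iZ-\theta\|_Q$ is always at most $U_M$. If $S_m=0$, then $i\le m$ and the error is at most $U_m$. By (4) and Lemma 9, $(\mathrm EU_l^4)^{1/2}\le C\Omega_l$. Cauchy–Schwarz now bounds the risk by
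$$\mathrm EU_m^2+\Pr(S_m>0)^{1/2}(\mathrm EU_M^4)^{1/2}\le C(\Omega_m+\varepsilon\Omega_M).\qquad\square$$

**Proof of Proposition 2.** We have $\|(P_j-P_i)\xi\|_Q\le|P_i\xi|\sqrt{\kappa_i}+|P_j\xi|\sqrt{\kappa_j}$. So $\|(P_j-P_i)\xi\|_{ij}^2\le|P_i\xi|^2+|P_j\xi|^2$, which gives $W^2\le2k$.

An inequality $\|h\|_Q^2\le a^2(\kappa_i(Q)+\kappa_j(Q))$ is linear in $Q$, so it passes to mixtures. It therefore suffices to take the supremum over the $N$ given distributions in (a), and over point masses in (b). Note also that
$$|(P_j-P_i)x|^2\le2(\kappa_i(x)+\kappa_j(x)).\tag{6}$$

(a) By (6), each of the $N$ ratios has second moment at most 2, and Lipschitz constant at most $\sqrt2$ as a function of $\xi$. Now apply (F1).

(b) Let $\Psi(z)=(P_j-P_i)x(z)$, a polynomial map of degree at most $D$, and let $\mathcal T=\{\Psi(z)/|\Psi(z)|:\Psi(z)\ne0\}$. By (6), it suffices to bound $\mathrm E\sup_{v\in\mathcal T}|v\cdot\xi|$.

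Suppose that $\mathcal T$ contains $N$ points at pairwise distances at least $\alpha\in(0,2]$, with $\log N\ge q$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\alpha/\pi$. By a union bound, some $\nu=\lceil2\pi\alpha^{-1}\log N\rceil$ hyperplanes separate all pairs and contain none of the points. Here $q\le\nu\le9\alpha^{-1}\log N$.

Warren (1968) proved that $\nu\ge q$ real polynomials of degree at most $D$ in $q$ variables take at most $(4eD\nu/q)^q$ sign patterns without zeros. With $y=(\log N)/q$, this gives $e^y\le36eDy/\alpha$. Since $y\le e^{y/2}$, we obtain
$$\log N\le2q\log(36eD/\alpha).$$
This also holds if $\log N<q$. Dudley's inequality, applied to $\mathcal T\cup-\mathcal T$, bounds the expected supremum by $C\int_0^2\sqrt{q\log(36eD/\alpha)}\,d\alpha\le C\sqrt{q\log2D}$. $\square$

**Proof of Corollary 3.** The prior $\mathcal N(0,\gamma P_i)$ has Bayes risk $\kappa_i\gamma/(1+\gamma)$. Letting $\gamma\to\infty$ gives $R_m\ge\bar\kappa_m$.

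Next, write $h\in V_i+V_j$ with $|h|\le1$ as $\theta-\theta'$, where $\theta\in V_i$ and $\theta'\in V_j$. The two laws of $Z$ have $\mathrm{KL}\le1/2$, so $\mathrm{TV}\le1/2$. Applying (F3) at each $x$ gives $R_m\ge\|h\|_Q^2/8$.

For the upper bound, apply Theorem 1 to the first $m$ models with $\mathcal Q=\{Q\}$ and $\varepsilon=1$. Then $W^2\le2$ by (6). (For $m=1$, use least squares.) The price bound follows from Theorem 1 and the lower bound in (3). $\square$

**Proof of Theorem 4.** Write $\Lambda=\Lambda_M$, and let $b_r,h_r$ be the two parts in (2) for the pair $(i_{r+1},i_r)$. Lemma 9 gives $T_m\le\delta_m+\Lambda$. Let $l$ be the smallest index with $T_m\le a_l$, or $l=J$ if there is none. In either case $a_l\le2T_m+t$. Since $P_{i_l}Z'=P_{i_J}Z'+\sum_{l\le r<J}(b_r+h_r)$, we have
$$\hat\theta-P_mZ'=\Big(\sum_{r<l}h_r-h_{i_lm}\Big)-\Big(\sum_{l\le r<J}b_r+b_{i_lm}\Big).$$

By Lemma 9, the Euclidean lengths of the terms in the first bracket sum to at most
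$$\sum_{r<l}(a_r+a_{r+1}+\Lambda)+(a_l+T_m+\Lambda)\le T_m+a_l(4+\Lambda/t),$$
where we used $l+1\le2^l\le a_l/t$. As $\mathrm E\Lambda^4\le Ct^4$, the right side has second moment at most $C(\delta_m^2+t^2)$. Applying (5) to each term, the first bracket contributes at most $C\omega_M(\delta_m^2+t^2)$.

If $T_m\le a_l$, then all model indices in the second bracket are at most $m$. Its $Q$-norm is then at most $3(J+1)W\sqrt{2\bar\kappa_m}$. Otherwise $l=J$, the bracket has a single term, and $T_m>a_J\ge2k$. Using $W^2\le2k$ and $\bar\kappa_M\le k\omega_M$, its $Q$-norm is at most $6k\sqrt{\omega_M}\le3T_m\sqrt{\omega_M}$. This case contributes at most $C\omega_M(\delta_m^2+t^2)$.

Finally, $\mathrm E\|P_mZ'-P_m\theta\|_Q^2=2\kappa_m$. Adding the contributions proves the theorem. $\square$

In each lower bound below, the price is at least $1/2$, because $R_M(Q)$ is a minimax risk and $\varepsilon\le1$. So we may assume that the quantity multiplying $c$ exceeds any fixed constant.

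**Proof of Proposition 5.** (a) Assume $N\ge50$, and put $r^2=\min(\log N,\sqrt k)/10$. Draw $x_1,\dots,x_N$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. The uniform mixture of the laws $\mathcal N(rx_l,I)$ has chi-square divergence $N^{-2}\sum_{l,l'}e^{r^2x_l\cdot x_{l'}}-1$ from $\mathcal N(0,I)$. Its expectation is at most
$$e^{r^2}/N+\cosh(r^2/k)^k-1\le N^{-0.9}+e^{1/200}-1<0.04 .$$
Fix points for which the divergence is below $0.04$, so that $\mathrm{TV}\le0.1$. As test inputs, take these points and the $k$ coordinate vectors.

For a point mass at a unit vector, $R_1=0$ and $R_2=1$. Let $\rho$ be the price. Summing (1) over the coordinate vectors at $\theta=0$ gives $\mathrm E|\hat\theta|^2\le\rho\varepsilon k\le\rho$. So $|\hat\theta|\le\sqrt{10\rho}$ has probability at least $0.9$ at $\theta=0$, and at least $0.8$ under the mixture. Now average (1) over $\theta=rx_l$ with test input $x_l$. This gives $0.8\,(r-\sqrt{10\rho})_+^2\le2\rho$, and hence $\rho\ge r^2/25$.

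(b) With $x$ fixed, the method has the form $\hat\theta=\phi(|Z|^2,U)Z$. Here $U$ is independent of $Z$, and its law does not depend on $\theta$. This estimator is equivariant under rotations, and both sides of (1) scale with $|x|^2$. With the same $\phi$, it therefore satisfies (1) for every point mass. The proof of (a) used only point masses, so we may apply it with $\log N\ge\sqrt k$. $\square$

**Proof of Theorem 6.** For the general bound on $\Gamma$, use $s_{ij}(\tau)\le\tau\sqrt k$ and take $\tau=(M\sqrt k)^{-1/3}$. For commuting projections every $s_r$ is 0 or 1, and we take $\tau=1$.

Fix $\theta\in V_m$. Let $A$ be symmetric with norm at most 1. We have $2|A\theta\cdot\xi|\le|A\theta|^2/2+2G^2$ for a standard normal $G$. Together with (F2), this gives
$$|Z^\top AZ-\operatorname{tr}A-\theta^\top A\theta|\le\tfrac12|A\theta|^2+(1+\|A\|_F)H_A,\tag{7}$$
where $\Pr(H_A>6u)\le4e^{-u}$ for $u\ge1$. We use (7) for three kinds of matrices, each a difference of projections.

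- For $A=P_m-P_i$, we have $A\theta=(I-P_i)\theta$ and $\theta^\top A\theta=|A\theta|^2$.
- For $A=A_{im}$ with $i<m$, we have $\theta^\top A\theta=\sum_{0<s_r<\tau}s_r^2(u_r\cdot\theta)^2=|A\theta|^2$.
- For $A=A_{mj}$ with $j>m$, we have $\theta^\top A\theta=-\sum_{0<s_r<\tau}s_r^2(v_r\cdot\theta)^2=-|A\theta|^2$.

Also $\operatorname{tr}A_{ij}=0$ and $\|A_{ij}\|_F=\sqrt2\,s_{ij}(\tau)$. Let $\mathcal E_x$ be the event that $H_A\le36L$ for all these matrices and that model $m$ passes the linear tests in step 2. A union bound gives $\Pr(\mathcal E_x^c)\le9M^2e^{-6L}$.

*The shortlist.* Put $\Delta=1+\sqrt{2k}$. The score of model $i$ minus that of model $m$ equals $Z^\top AZ-\operatorname{tr}A$ with $A=P_m-P_i$. By (7), it is at least $|(I-P_i)\theta|^2/2-\Delta H_A$. So $m$ is shortlisted on $\mathcal E_x$. Moreover, whether or not $\mathcal E_x$ occurs, every shortlisted $i$ satisfies
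$$|(I-P_i)\theta|^2\le2\Delta(36L+H_{P_m-P_i}).\tag{8}$$

*The complement of $\mathcal E_x$.* The selected model is always shortlisted. Let $d_i\in V_i+V_m$ be the nonrandom unit vector along $(I-P_i)\theta$, or zero if that vector vanishes. By (8) and Cauchy–Schwarz, $\mathcal E_x^c$ contributes at most
$$C\Pr(\mathcal E_x^c)^{1/2}\sum_i\{L\Delta(x\cdot d_i)^2+\kappa_i(x)\}$$
to the expected squared error at $x$. By (3), its integral is at most $CM^2e^{-3L}L\Delta R_M$. Since $\varepsilon\le1/k$, this is at most $CL\varepsilon R_M$.

On $\mathcal E_x$, the first shortlisted model has index at most $m$. So (8), (4) and (3) already prove the claim about the nonfocused method.

*The event $\mathcal E_x$.* For $i<j$, evaluation on the basis $(u_r)$ shows that $(I-B_{ij})P_j=A_{ij}P_j$. Also $(I-B_{ij})P_i=0$. Hence
$$P_j-P_i=B_{ij}(P_j-P_i)+A_{ij}P_j .$$
Furthermore,
$$\sum_rs_r^2(w_r\cdot x)^2=|P_j(I-P_i)x|^2\le(|P_ix|+|P_jx|)^2,\tag{9}$$
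so $|B_{ij}x|\le2(|P_ix|+|P_jx|)/\tau$. Any two candidates $i<j$ therefore satisfy
$$|x\cdot(P_j-P_i)Z|\le2\sqrt{12L}\,|B_{ij}x|+|x\cdot A_{ij}P_jZ|\le\pi_i(x)+\pi_j(x).$$
On $\mathcal E_x$, model $m$ is a candidate, by (7) for the matrices $A_{mj}$. The absolute prediction error is thus at most $|x\cdot P_m\xi|+2\pi_m(x)$.

If $i<m$ is a candidate on $\mathcal E_x$, then (7) gives $|A_{im}\theta|^2\le144L(1+\|A_{im}\|_F)$. By (9), $x\cdot A_{im}P_m\xi$ has variance at most $2\kappa_i(x)+2\kappa_m(x)$. Let $d_i'\in V_i+V_m$ be the unit vector along $A_{im}\theta$, or zero. Bounding the squared maximum in $\pi_m$ by a sum of squares gives
$$\mathrm E[\pi_m(x)^2\mathbf 1_{\mathcal E_x}]\le\frac{CL\kappa_m(x)}{\tau^2}+C\sum_{i<m}\lceil s_{im}(\tau)\rceil\{L(x\cdot d_i')^2+\kappa_i(x)+\kappa_m(x)\}.$$
By (3), the integral of this bound is at most $CL\Gamma R_m$. $\square$

**Proof of Theorem 7.** Put $\rho_0=\min\{1/(n'\tau^2),s_{12}(\tau)\}$, and assume $\rho_0\ge1200$. Choose a set of indices with $0<s_r<\tau$ such that $S^2=\sum_rs_r^2$ lies in $[\rho_0^2,2\rho_0^2]$. All sums below run over this set. Put
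$$\gamma=\frac1{10S},\qquad\lambda=\sqrt{\gamma/n'},\qquad\alpha=\frac1{\lambda S}.$$
Draw independent standard normal $\eta_r$. The two hypotheses are
$$\theta_2=\sqrt\gamma\sum_r\eta_ru_r\in V_2,\qquad\theta_1=P_1\theta_2\in V_1 .$$
Under both, the test distribution $Q_\eta$ is the law of $x=\alpha\sum_rs_r(\lambda\eta_r+g_r)w_r$, with fresh standard normal $g_r$.

*The benchmark is bounded.* We have $\kappa_1(Q_\eta)=0$ and $\alpha^2\tau^2=10n'\tau^2/S\le10/(\rho_0S)$. Hence
$$\mathrm E\,\kappa_2(Q_\eta)=\alpha^2(1+\lambda^2)\sum_rs_r^4\le2\alpha^2\tau^2S^2\le30 .$$
The mean of $Q_\eta$ has expected squared length 1, and its covariance has norm at most $\alpha^2\tau^2\le1$. So $\mathrm E\,\omega_2(Q_\eta)\le2$, and (3) gives $\mathrm E\,R_2(Q_\eta)\le C$.

*The hypotheses are hard to distinguish.* The observations split into independent blocks indexed by $r$, together with pure noise. In block $r$, the $n'$ test coordinates and $v_r\cdot Z$ have the same joint law under both hypotheses. Given these, $\eta_r$ is normal with variance $\nu_r=(1+n'\lambda^2+\gamma c_r^2)^{-1}$, and with a mean $\hat\eta_r$ satisfying $\mathrm E\hat\eta_r^2=1-\nu_r\le2\gamma$.

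The remaining observation $w_r\cdot Z$ has conditional law $\mathcal N(0,1)$ under hypothesis 1, and $\mathcal N(\sqrt\gamma s_r\hat\eta_r,\,1+\gamma s_r^2\nu_r)$ under hypothesis 2. Therefore
$$\mathrm{KL}=\tfrac12\sum_r\{\gamma s_r^2\,\mathrm E\hat\eta_r^2+\gamma s_r^2\nu_r-\log(1+\gamma s_r^2\nu_r)\}\le\tfrac54\gamma^2S^2=\tfrac1{80},$$
and $\mathrm{TV}\le0.1$.

*The targets differ.* We have $x\cdot\theta_1=0$. The other target,
$$x\cdot\theta_2=\alpha\sqrt\gamma\sum_rs_r^2\eta_r(\lambda\eta_r+g_r),$$
has mean $\sqrt{S/10}$ and variance at most $3\alpha^2\gamma\tau^2S^2=3n'\tau^2\le3$. By Chebyshev's inequality, it is at least $a=\sqrt{S/40}$ with probability at least $0.9$. Thus
$$\Pr{}_1(\hat y\ge a/2)+\Pr{}_2(\hat y<a/2,\ x\cdot\theta_2\ge a)\ge0.8 .$$
The two Bayes risks sum to at least $0.2a^2=S/200$. Averaging (1) over $\eta$ shows that each is at most $C\rho$. Hence $\rho\ge c\rho_0$.

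For $n'=1$ and $\Gamma\ge4$, take $\tau^{-2}=\Gamma/2$. The definition of $\Gamma$ gives $\lceil s_{12}(\tau)\rceil\ge\Gamma/2$, so $\rho_0\ge\Gamma/4$. For the last claim, take $\tau=(n'\sqrt k)^{-1/3}$ and two models with all $k$ sines equal to $\tau/2$. Then $\rho_0=(k/n')^{1/3}/2$. $\square$

**Proof of Theorem 8.** Index the models by the $b$-dimensional subspaces $U$ of $\mathbf F_2^{2b}$. There are at most $k^{2b}$ of these, and each has $k$ elements. Take orthonormal vectors $e_v$ for $v\in\mathbf F_2^{2b}$ and $e_{U,v}$ for $v\in U$. Put
$$f_{U,v}=\sqrt{1-1/k}\;e_v+e_{U,v}/\sqrt k,\qquad V_U=\operatorname{span}\{f_{U,v}:v\in U\}.$$
Call $U,U'$ *neighbours* if $\dim(U\cap U')=b-1$. For neighbours $U,U'$ and any model index $B$, let
$$\epsilon_B=\operatorname{sign}\{\dim(B\cap U)-\dim(B\cap U')\}\in\{-1,0,1\}.$$
For signs $\eta_v=\pm1$ and $\gamma=1/(10\sqrt k)$, define
$$\theta(U,\eta)=\sqrt\gamma\sum_{v\in U}\eta_vf_{U,v},\qquad x(U,U',\eta)=\sum_B\epsilon_B\sum_{v\in B\cap U\cap U'}\eta_ve_{B,v}.$$
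Exchanging $U$ and $U'$ changes the sign of $x$, and
$$x\cdot\theta(U,\eta)=\sqrt{\gamma k}/2=-x\cdot\theta(U',\eta).\tag{10}$$
Let $Q_{U,\eta}$ be the law of $\pm x(U,U',\eta)$, with a fair sign and a uniform neighbour $U'$.

*The benchmark is small.* Generate $U'$ as the span of a uniform hyperplane $H\subset U$ and a uniform $y\notin U$. Fix $B$, and write $\dim(B\cap U)=b-j$. If $H\not\supseteq B\cap U$ and $y\notin B+U$, then $B\cap U'=B\cap H$ has dimension $b-j-1$, so $\epsilon_B=1$. Each of the two exceptions has probability $(2^j-1)/(2^b-1)\le2^{j-b}$. Hence
$$\Pr(\epsilon_B\ne1)\le2/|B\cap U|.\tag{11}$$

For every $x$ in the support, $|x\cdot f_{B,v}|\le k^{-1/2}$, so $\kappa_B\le1$. For $B\ne B'$, the space $V_B+V_{B'}$ has an orthogonal basis consisting of three kinds of vectors:

- $f_{B,v}$ for $v\in B\setminus B'$, and $f_{B',v}$ for $v\in B'\setminus B$;
- $f_{B,v}+f_{B',v}$ for $v\in B\cap B'$, each of squared length at least 2;
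- $e_{B,v}-e_{B',v}$ for $v\in B\cap B'$.

The first two kinds contribute at most $\kappa_B(x)+\kappa_{B'}(x)\le2$ to the squared length of the projection of $x$. The third contributes
$$\tfrac12(\epsilon_B-\epsilon_{B'})^2\,|B\cap B'\cap U\cap U'|\le2|B\cap U|\mathbf 1_{\epsilon_B\ne1}+2|B'\cap U|\mathbf 1_{\epsilon_{B'}\ne1}.$$
By (11), this has expectation at most 8. So $\omega_M(Q_{U,\eta})\le10$, and (3) gives $R_M(Q_{U,\eta})\le Cb^2$.

*One test input does not identify the model.* Independently draw a uniform ordered pair of neighbours $(U_1,U_2)$, uniform signs $\eta$, and a fair index $i\in\{1,2\}$. Set $\theta=\theta(U_i,\eta)$ and $x=x(U_1,U_2,\eta)$. Given $(U_i,\eta)$, the input $x$ has law $Q_{U_i,\eta}$ and is independent of $Z$. A focused method of price $\rho$ therefore has Bayes risk at most $C\rho b^2$.

Now reveal $U_1$, $U_2$ and the signs on $H=U_1\cap U_2$. These determine $x$. Compare the conditional law of $Z$, for either value of $i$, with
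$$\mathcal N\Big(\sqrt{\gamma(1-1/k)}\sum_{v\in H}\eta_ve_v,\ I\Big).$$
The two laws differ in $k$ orthonormal directions. In the $k/2$ directions $e_{U_i,v}$ with $v\in H$, the mean is shifted by $\pm\sqrt{\gamma/k}$. In the $k/2$ directions $f_{U_i,v}$ with $v\in U_i\setminus H$, the standard normal is replaced by an equal mixture of $\mathcal N(\pm\sqrt\gamma,1)$, whose divergence is at most $\log(1+\chi^2)=\log\cosh\gamma\le\gamma^2/2$. Hence
$$\mathrm{KL}\le\gamma/4+k\gamma^2/4\le1/32 .$$
By Pinsker's inequality and the triangle inequality, the conditional laws for $i=1$ and $i=2$ have $\mathrm{TV}\le1/4$. By (10) and (F3), the Bayes risk is at least $3\gamma k/16\ge\sqrt k/80$. Thus $\rho\ge c\sqrt k/b^2$. $\square$
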